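\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Spectral Bounds for Gromov--Wasserstein Graph Coarsening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph coarsening replaces a large graph by a small one whose nodes are groups of the original nodes. When a collection of graphs is coarsened, one would like to retain the Gromov--Wasserstein (GW) distances among them. Chen, Yao, Yang, and Chen (2023) bounded the change of the squared GW distance by spectral quantities, but for large graphs their bound does not decay with the number $n$ of supernodes. This work determines the optimal order of the change. Every graph with a positive semi-definite similarity matrix has one coarsening that serves against all other graphs, with an error governed by the level $\max_k(\lambda_1\cdots\lambda_k/n^2)^{1/k}$ of its spectrum and a fourth moment of its eigenvectors. We give a matching worst-case lower bound for every spectrum. For bounded similarities of rank $d$, the error is $O(n^{-2/d}/d)$ when $d\le2\ln n$ and $O(1/\ln n)$ always, with absolute constants. The exponent is twice the one that optimal GW quantization gives through the triangle inequality. The coarsening can be computed in randomized polynomial time, and exact weighted kernel $K$-means can miss its rate.
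\end{abstract}

\section{Introduction}

Many learning problems take whole graphs as data points. Molecules are classified by their structure, and social networks are clustered by their similarity. Comparing large graphs is expensive, so it is common to shrink each of them first by merging nodes into \emph{supernodes}. This step is called graph coarsening. For a method that depends on the distances between graphs, the quality of a coarsening is measured by how much those distances change.

\citet{chen23} studied this change for the Gromov--Wasserstein (GW) distance. Their main result (Theorem~4.4 there) bounds
\[
\bigl|\GW_2^2(G_1^{(c)},G_2^{(c)})-\GW_2^2(G_1,G_2)\bigr|,
\]
where $G^{(c)}$ is a coarsening of $G$. The bound has two parts. One is a spectral difference that weighted kernel $K$-means minimizes. The other does not depend on the partition, and for large graphs it stays near the sum of all squared eigenvalues. Thus the theorem does not say how many supernodes a given accuracy requires, or whether $K$-means selects them well.

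We answer both questions, with the following contributions.
\begin{itemize}
\item We construct, for each graph separately, a coarsening for which the change is bounded by sums of products of eigenvalues, with one factor capped at a level $\varepsilon_n$ that decays with $n$ (Theorems~\ref{thm:single} and~\ref{thm:pair}). The bound has no additive term, and involves neither the graph sizes nor the optimal transport plan.
\item We show that the level is optimal up to an absolute constant for every prescribed spectrum (Theorem~\ref{thm:lower}). This also determines the worst-case error jointly in $n$ and the rank (Corollary~\ref{cor:rank}).
\item We show that the exact $K$-means partition can be worse by a power of $n$ (Proposition~\ref{prop:kmeans}). Our construction instead rests on a partition theorem for convex test functions (Theorem~\ref{thm:convex}), which needs no density or regularity of the node features.
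\end{itemize}

\section{Related Work}

Coarsening with spectral guarantees was developed by \citet{loukas19} and \citet{jin20}, and was linked to the GW distance \citep{memoli11,cm19} by \citet{chen23}. We use the setting of the last work, as well as its decomposition of the squared distance into three traces.

Several works aim at making $\GW_2(G,G^{(c)})$ small. They include GW sketching \citep{mss18}, semi-relaxed barycenters \citep{vanassel23}, and the greedy methods of \citet{taveras25}. \citet{cmn21} use partitions to speed up the comparison of large spaces. The closest recent result is that of \citet{beier26}, who show that the optimal $n$-point GW quantization error is of order $n^{-1/d}$ for the usual geometries on $\R^d$, including the inner product. The triangle inequality then bounds the change of pairwise distances by $O(n^{-1/d})$. Since their rate is sharp, that argument cannot give our rate $n^{-2/d}$.

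The exponent $2/d$ is known for sampling. For squared Euclidean distances, \citet{zhang24} prove that the empirical squared GW distance converges at the rate $n^{-2/\max\{d,4\}}$, up to a logarithm at $d=4$, where $d$ is the smaller dimension. Their constants depend on the dimension, the rate is never better than $n^{-1/2}$, and a sample is not a coarsening. Partitions with dimension-free guarantees were constructed by \citet{bsv24} and \citet{jss22}. They control the loss of covariance, that is, quadratic test functions. We have to control all convex ones.

The proofs borrow several ideas. The GW objective is linearized as in the duality of \citet{zhang24}. Lemma~\ref{lem:transport} is a form of the weak transport duality used by \citet{gj20}. Lemma~\ref{lem:count} bounds a Shtarkov sum \citep{shtarkov87} by Minty's change of variables, which \citet{cpt22} and \citet{en22} applied to entropic transport. Tails are treated by scales as in Pierce's lemma \citep{gl00}, and fractional assignments are rounded at a vertex as in \citet{lst90}. The lower bound uses Gaussian reverse water-filling \citep{ct06}.

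\section{Notations and Preliminaries}

\subsection{Graphs and their spectra}

A graph $G$ has nodes $1,\dots,N$, positive masses $m_i$ summing to one, and a positive semi-definite (PSD) similarity matrix $S$. All graphs below are of this kind, as in the theorems of \citet{chen23}. We regard functions on the nodes as random variables under $m$, and write $|\cdot|$ for the Euclidean norm.

Let $W=\diag(m)$ and $U=W^{1/2}SW^{1/2}$. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the nonzero eigenvalues of $U$, and put $\lambda_j=0$ for $j>d$. We fix functions $u_1,\dots,u_d$, orthonormal in $L^2(m)$, with
\[
S_{il}=\sum_{j\le d}\lambda_ju_j(i)u_j(l),
\]
and write $\tau=\Tr U=\E S_{ii}$. When several graphs are present, we write $\lambda_j(G)$, $\tau(G)$, and so on.

\subsection{Coarsened graphs and the GW distance}

A partition of the nodes defines the coarsened graph $G^{(c)}$. Its nodes are the parts $P$, with masses $m(P)=\sum_{i\in P}m_i$ and averaged similarities
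\[
S^{(c)}_{PQ}=\frac1{m(P)m(Q)}\sum_{i\in P,\,l\in Q}m_im_lS_{il}.
\]
The matrix $U$ of this graph is denoted by $U^{(c)}$. For a function $x$ on the nodes, $x^{(c)}$ is its conditional expectation given the part.

For graphs $G=(S,m)$ and $H=(S',m')$,
\[
\GW_2^2(G,H)=\min_T\sum_{i,l,i',l'}(S_{il}-S'_{i'l'})^2\,T_{ii'}T_{ll'},
\]
where $T$ ranges over the couplings of $m$ and $m'$. The quantity of interest is
\[
\Err(G_1,G_2)=\GW_2^2(G_1^{(c)},G_2^{(c)})-\GW_2^2(G_1,G_2).
\]

\section{Distance Preservation from a Water-Filling View}

Section~\ref{sec:level} defines the level at which the spectrum is capped, and Section~\ref{sec:upper} states the upper bounds. Section~\ref{sec:lower} shows that they are optimal, and Section~\ref{sec:kmeans} returns to $K$-means. The proofs are in the appendices.

\subsection{The water level of a spectrum}\label{sec:level}

For an integer $n\ge1$, define
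\[
\theta_n=\max_{1\le k\le d}\Bigl(\frac{\lambda_1\cdots\lambda_k}{n^2}\Bigr)^{1/k},
\qquad
\omega_{n,d}=\max_{1\le k\le d}\frac{n^{-2/k}}k .
\]
The number $\theta_n$ solves $\sum_{j\le d}\max\{0,\ln(\lambda_j/\theta)\}=2\ln n$, so it is the level of reverse water-filling at rate $\ln n$. The function $k\mapsto n^{-2/k}/k$ increases up to $k=2\ln n$ and then decreases. Hence $\omega_{n,d}=n^{-2/d}/d$ for $d\le2\ln n$, and $\omega_{n,d}\le1/(2e\ln n)$ for all $d$ and $n\ge2$.

We also use two moments,
\[
\kappa=\max_{1\le k\le d}\Bigl[\E\Bigl(\frac1k\sum_{j\le k}u_j^2\Bigr)^2\Bigr]^{1/4},
\qquad
\sigma=(\E S_{ii}^2)^{1/2}.
\]
They satisfy $1\le\kappa\le\max_j(\E u_j^4)^{1/4}$ and $\tau\le\sigma\le\max_iS_{ii}$. Finally, set
\begin{equation}\label{eq:gamma}
\varepsilon_n(G)=\min\{\kappa\theta_n,\ \sigma\omega_{n,d}\},
\qquad
\Gamma_n(G,H)=\sum_{j\ge1}\min\{\lambda_j(G),\varepsilon_n(G)\}\,\lambda_j(H),
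\end{equation}
with $\varepsilon_n=0$ when $S=0$. Note that $\Gamma_n(G,H)\le\varepsilon_n(G)\tau(H)$.

\subsection{Graph distances after coarsening}\label{sec:upper}

We first coarsen one graph and compare it with an arbitrary other graph.

\begin{theorem}[Single graph]\label{thm:single}
There is an absolute constant $C$ with the following property. For every graph $G$ and every $n\ge1$, there is a partition into at most $n$ parts such that $\GW_2^2(G,G^{(c)})\le C\,\Gamma_n(G,G)$ and, for all graphs $H$ simultaneously,
\[
-C\,\Gamma_n(G,G)\le\GW_2^2(G^{(c)},H)-\GW_2^2(G,H)\le C\,\Gamma_n(G,H).
\]
\end{theorem}

The same partitions work when both graphs are coarsened. This is our main result.

\begin{theorem}[Pair of graphs]\label{thm:pair}
Let $G_1$ and $G_2$ be coarsened to at most $n_1$ and $n_2$ nodes by the partitions constructed for Theorem~\ref{thm:single}. Then
\[
-C\bigl[\Gamma_{n_1}(G_1,G_1)+\Gamma_{n_2}(G_2,G_2)\bigr]
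\le\Err(G_1,G_2)\le
C\bigl[\Gamma_{n_1}(G_1,G_2)+\Gamma_{n_2}(G_2,G_1)\bigr].
\]
In particular, $|\Err(G_1,G_2)|\le C\,[\varepsilon_{n_1}(G_1)+\varepsilon_{n_2}(G_2)]\max\{\tau(G_1),\tau(G_2)\}$.
\end{theorem}

\begin{remark}
(i) The bounds in Theorems~4.2 and~4.4 of \citet{chen23} are, for every partition, at least
\[
C_{U,n}=\sum_j\lambda_j^2-\sum_{j\le n}\lambda_j\lambda_{N-n+j}.
\]
For $n\le N/2$ we have $\lambda_{N-n+1}\le2\tau/N$, so $C_{U,n}\ge\sum_j\lambda_j^2-2\tau^2/N$. For $d\le N-n$ we have $C_{U,n}=\sum_j\lambda_j^2$. Our bounds replace this term by a multiple of $\sum_j\lambda_j\min\{\lambda_j,\varepsilon_n\}$.

(ii) Low rank is not needed. If $\lambda_j\le j^{-\alpha}$, then $\theta_n=O((\ln n)^{-\alpha})$. If $\lambda_j\le e^{-cj}$, then $\theta_n\le e^{-2\sqrt{c\ln n}}$.

(iii) The bounds of \citet{chen23} hold for all partitions, and they can be smaller than ours, for instance when $n$ is close to $N$. Ours hold for the constructed partition and all its refinements.

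(iv) The gain comes from spectral decay. The normalized signless Laplacian of a loopless graph with uniform masses has $\tau=1$ and $\lambda_1\le2/N$, and we obtain only the trivial order $\Gamma_n(G,G)\le2/N$. In that case nothing better is possible. For $n\le N/4$, interlacing shows that every partition changes the squared distance to a graph with zero similarities by at least $\sum_{j>n}\lambda_j^2\ge1/(4N)$.
\end{remark}

\subsection{Optimality for every spectrum}\label{sec:lower}

Let $O$ be the one-node graph with zero similarity.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $t>0$, and $\lambda_1\ge\dots\ge\lambda_d>0$. There is a graph $G$ with this nonzero spectrum, $\kappa(G)\le\sqrt2$, and $\sigma(G)\le2\tau(G)$, and there is a graph $H$ of rank at most $d$ with $\tau(H)=t$ and $\sigma(H)\le2t$, such that the following hold for every partition of $G$ into at most $n$ parts.
\begin{enumerate}
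\item[(a)] $|\GW_2^2(G^{(c)},F)-\GW_2^2(G,F)|\ge t\theta_n/2$ for some $F\in\{H,O\}$.
\item[(b)] However $H$ is partitioned, some pair among $G,H,O$ has $|\Err|\ge t\theta_n/3$.
\end{enumerate}
\end{theorem}

Take $t=\tau$. Among graphs with a given spectrum and $\kappa\le\sqrt2$, the best error that can be guaranteed against all graphs of trace at most $\tau$ therefore lies between $\tau\theta_n/2$ and $\sqrt2\,C\tau\theta_n$. When only the rank is prescribed, no condition on the eigenvectors is needed.

\begin{corollary}\label{cor:rank}
Let $n\ge2$ and $d\ge1$. In any collection of graphs with rank at most $d$ and $\sigma\le1$, each graph can be coarsened separately to at most $n$ nodes so that all pairs have $|\Err|\le2C\omega_{n,d}$. There is such a collection of at most three graphs for which every choice of coarsenings leaves a pair with $|\Err|\ge\omega_{n,d}/12$.
\end{corollary}

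\subsection{Connection with weighted kernel $K$-means}\label{sec:kmeans}

The bounds of \citet{chen23} depend on the partition only through $\Delta=\sum_{j\le n}(\lambda_j(G)-\lambda_j(G^{(c)}))$, which equals the kernel $K$-means cost up to an additive constant. Minimizing it exactly does not give the optimal rate.

\begin{proposition}\label{prop:kmeans}
For every $n\ge3$, there are rank-one graphs $G$ and $H$ with similarities in $[0,9]$ such that the unique $n$-part partition of $G$ minimizing $\Delta$ has
\[
\GW_2^2(G^{(c)},H)-\GW_2^2(G,H)\ge\sqrt{\Delta/2}=n^{-3/2}/4.
\]
\end{proposition}

For these graphs Theorem~\ref{thm:single} gives $O(n^{-2})$. The example also shows that no bound of the form $O(\Delta)$ holds. Thus the earlier theorem cannot be improved by simply deleting its additive term.

\section{Computing the Coarsening by Entropic Transport}

Let $\mathcal F_k$ be the set of differentiable convex functions on $\R^k$. By transport duality, another graph acts on $G$ through a convex function of the node features. The partition must therefore be accurate for all such functions at once.

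\begin{theorem}\label{thm:convex}
Let $C_0=2\cdot10^{14}$ and $a_1,\dots,a_k\ge\eta>0$. Let $\zeta=(\zeta_1,\dots,\zeta_k)$ be an $\R^k$-valued function on the nodes with $\E(\sum_j\zeta_j^2/a_j^2)^2\le k^2$. Then there are a partition into at most $\prod_j(C_0a_j/\eta)^{1/2}$ parts and an $\R^k$-valued function $b$ with $\E\,bb^\top\preceq\eta^2I_k$ such that
\begin{equation}\label{eq:convex}
\E f(\zeta)-\E f(\zeta^{(c)})\le\E\ip{\nabla f(\zeta)}{b}\qquad\text{for all }f\in\mathcal F_k.
\end{equation}
\end{theorem}

The gain is the square root in the number of parts. A grid of mesh $\eta$ would have about $\prod_j(a_j/\eta)$ cells. Our parts are much wider than $\eta$, but the displacements of a node toward the centers of its fractional clusters nearly cancel. The construction is as follows.

\begin{enumerate}
\item Set $\eta=C_0\varepsilon_n$ and form the features $\zeta_j=\lambda_ju_j$ for the eigenvalues above $\eta$.
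\item Solve an entropic transport problem between the nodes and a smooth density on a box. Each point $z$ of the box then defines a fractional cluster $p_z$.
\item Sample points $z$ and trim their clusters. This covers most of the node mass.
\item Repeat steps 2 and 3 on the uncovered mass with a weaker accuracy.
\item Round the fractional clusters to a partition.
\end{enumerate}

\textbf{Time complexity.} With a larger absolute constant $C$, the partition can be found with high probability in a number of real arithmetic operations polynomial in $N$. See Appendix~\ref{app:time}.

\section{Conclusions}

We determined, up to absolute constants, the worst-case accuracy with which $n$ supernodes preserve squared GW distances, both for a prescribed spectrum and for a prescribed rank. The optimal rate is attained by coarsening each graph on its own, and it is not always attained by kernel $K$-means. Our constants are large, and we have not tested the construction numerically. A practical version and an extension to indefinite similarities remain open.

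\appendix

\section{Useful Facts}

Call $x$ a \emph{feature map} of $G$ if $S_{il}=\ip{x(i)}{x(l)}$. The standard one is $x=(\sqrt{\lambda_j}\,u_j)_{j\le d}$, for which $\E\,xx^\top=\diag(\lambda_j)$. If $x$ is a feature map of $G$, then $x^{(c)}$ is one of $G^{(c)}$. For any feature map, $\|U\|_F=\|\E\,xx^\top\|_F$ and $\tau=\E|x|^2$.

Let $y$ be a feature map of $H$. Expanding the square in the definition of $\GW_2$ gives
\begin{equation}\label{eq:decomp}
\GW_2^2(G,H)=\|U(G)\|_F^2+\|U(H)\|_F^2-2I(G,H),
\qquad I(G,H)=\max_T\|\E_T\,yx^\top\|_F^2.
\end{equation}
Every partition satisfies
\begin{equation}\label{eq:mono}
I(G^{(c)},H)\le I(G,H),\qquad
\lambda_j(G^{(c)})\le\lambda_j(G),\qquad
\GW_2^2(G,G^{(c)})\le\delta(G),
\end{equation}
where $\delta(G)=\|U\|_F^2-\|U^{(c)}\|_F^2\ge0$. These facts appear in \citet{chen23}, and we recall the reasons. For the first, extend a coupling of $G^{(c)}$ and $H$ by drawing a node from the supernode in proportion to $m$. The extension has $\E\,yx^\top=\E\,y(x^{(c)})^\top$. The second follows from $\E\,x^{(c)}(x^{(c)})^\top\preceq\E\,xx^\top$, since these matrices have the same nonzero eigenvalues as $U^{(c)}$ and $U$. For the third, coupling each node with its supernode shows that $I(G,G^{(c)})\ge\|U^{(c)}\|_F^2$.

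We also use Helly's theorem: a finite family of convex sets in $\R^q$ has a common point if every subfamily of at most $q+1$ sets has one.

\section{Proof of Theorems~\ref{thm:single} and~\ref{thm:pair}}

Here we assume Theorem~\ref{thm:convex}, which is proved in Appendix~\ref{app:convex}. We first turn inequality~\eqref{eq:convex} into a statement about couplings.

\subsection{Lemma~\ref{lem:transport} and its proof}

\begin{lemma}\label{lem:transport}
Let $X,Y,b$ be jointly distributed random vectors in $\R^q$, and let $X'$ be another, all with finitely many values. Suppose that $\E f(X)-\E f(X')\le\E\ip{\nabla f(X)}b$ for all $f\in\mathcal F_q$. Then some coupling of $X'$ and $Y$ satisfies
\[
\E\ip{X'}Y\ge\E\ip XY-2\bigl(\E|b|^2\,\E|Y|^2\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
By linear programming duality, the maximum of $\E\ip{X'}Y$ over couplings equals $\E g(X')+\E c(Y)$, where $c$ is some function on the values of $Y$ and $g(x)=\max_y\{\ip xy-c(y)\}$. For $t>0$, let
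\[
f(x)=\min_{x'}\{g(x')+|x-x'|^2/(2t)\}
\]
be the Moreau envelope of $g$. It lies in $\mathcal F_q$, it satisfies $f\le g$, and the minimum is attained at $x'=x-t\nabla f(x)$. With $v=\nabla f(X)$, we get
\[
f(X)+c(Y)=g(X-tv)+c(Y)+\tfrac t2|v|^2\ge\ip{X-tv}Y+\tfrac t2|v|^2.
\]
Since $\E g(X')\ge\E f(X')\ge\E f(X)-\E\ip vb$, it follows that
\[
\E g(X')+\E c(Y)\ge\E\ip XY+\E\bigl[\tfrac t2|v|^2-\ip v{tY+b}\bigr]\ge\E\ip XY-\frac{\E|tY+b|^2}{2t}.
\]
Bound $\E|tY+b|^2$ by $\bigl(t(\E|Y|^2)^{1/2}+(\E|b|^2)^{1/2}\bigr)^2$ and optimize over $t$.
\end{proof}

\subsection{Choice of the partition}

If $S=0$, one part suffices. Otherwise let $\eta=C_0\varepsilon_n(G)$, let $k$ be the number of eigenvalues larger than $\eta$, and put $\zeta=(\lambda_ju_j)_{j\le k}$. If $k=0$, take one part; all sums over $j\le k$ below are then empty. If $k\ge1$, apply Theorem~\ref{thm:convex} with the following numbers $a_j$.

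\emph{Case $\varepsilon_n=\kappa\theta_n$.} Take $a_j=\kappa\lambda_j>\eta$. The moment condition holds by the definition of $\kappa$, and $\prod_j(C_0a_j/\eta)=\prod_{j\le k}(\lambda_j/\theta_n)\le n^2$.

\emph{Case $\varepsilon_n=\sigma\omega_{n,d}$.} Take $a_j=(\lambda_j\sigma/k)^{1/2}$. Since $\sigma/k\ge\tau/k\ge\lambda_k>\eta$, we have $a_j>\eta$. At node $i$ we have $\sum_j\zeta_j^2/a_j^2\le kS_{ii}/\sigma$, which gives the moment condition. The AM--GM inequality gives $\prod_ja_j\le(\sigma/k)^k$, so $\prod_j(C_0a_j/\eta)\le(k\omega_{n,d})^{-k}\le n^2$.

In both cases we obtain a partition into at most $n$ parts that satisfies~\eqref{eq:convex} and depends only on $G$ and $n$. By Jensen's inequality, its refinements satisfy~\eqref{eq:convex} too.

\begin{lemma}\label{lem:losses}
For this partition and every graph $H$,
\[
\delta(G)\le4C_0\Gamma_n(G,G),\qquad I(G,H)-I(G^{(c)},H)\le5C_0\Gamma_n(G,H).
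\]
\end{lemma}

\begin{proof}
Write $\ell_j=\min\{\lambda_j,\eta\}\le C_0\min\{\lambda_j,\varepsilon_n\}$.

Let $c_j=\E(u_j^{(c)})^2$. For $j\le k$, inequality~\eqref{eq:convex} with $f(\zeta)=\zeta_j^2$ gives $\lambda_j^2(1-c_j)\le2\E\,\zeta_jb_j\le2\lambda_j\eta$. Keeping only the first $k$ diagonal entries of $\E\,x^{(c)}(x^{(c)})^\top$, we have $\|U^{(c)}\|_F^2\ge\sum_{j\le k}\lambda_j^2c_j^2$. Since $1-c_j^2\le2(1-c_j)$,
\[
\delta(G)\le4\eta\sum_{j\le k}\lambda_j+\sum_{j>k}\lambda_j^2\le4\sum_j\ell_j\lambda_j.
\]
This is the first claim.

For the second, let $y$ be the standard feature map of $H$, let $T$ attain $I(G,H)$, and put $\beta_j=\E_T[u_jy]$. Then $I(G,H)=\sum_j\lambda_j|\beta_j|^2$. Let $\Pi_q$ be the orthogonal projection onto the span of $\beta_1,\dots,\beta_q$. For $j\le q$ we have $\beta_j=\E_T[u_j\Pi_qy]$. Bessel's inequality and Ky Fan's maximum principle give
\begin{equation}\label{eq:kyfan}
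\sum_{j\le q}|\beta_j|^2\le\E|\Pi_qy|^2\le\Lambda_q:=\sum_{j\le q}\lambda_j(H).
\end{equation}
The sequence $\ell_j$ is nonincreasing and nonnegative, so summation by parts yields
\begin{equation}\label{eq:tail}
\sum_{j>k}\lambda_j|\beta_j|^2\le\sum_j\ell_j|\beta_j|^2\le\sum_j\ell_j\lambda_j(H).
\end{equation}

Let $B$ be the matrix with columns $\beta_1,\dots,\beta_k$. Applying~\eqref{eq:convex} to the functions $\zeta\mapsto f(B\zeta)$ verifies the hypothesis of Lemma~\ref{lem:transport} for $X=B\zeta$, $X'=B\zeta^{(c)}$, $Y=\Pi_ky$, and the vector $Bb$. Here $\E_T\ip XY=\sum_{j\le k}\lambda_j|\beta_j|^2$. By~\eqref{eq:kyfan}, $\E|Y|^2\le\Lambda_k$ and $\E|Bb|^2\le\eta^2\|B\|_F^2\le\eta^2\Lambda_k$.

Lift the coupling given by the lemma to a coupling $T'$ of $G^{(c)}$ and $H$, by drawing the two nodes conditionally on the values of $X'$ and $Y$. With $\beta_j'=\E_{T'}[u_j^{(c)}y]$, we get
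\[
\sum_{j\le k}\lambda_j\ip{\beta_j}{\beta_j'}\ge\sum_{j\le k}\lambda_j|\beta_j|^2-2\eta\Lambda_k.
\]
Since $|\beta_j'|^2\ge2\ip{\beta_j}{\beta_j'}-|\beta_j|^2$,
\[
I(G^{(c)},H)\ge\sum_{j\le k}\lambda_j|\beta_j'|^2\ge\sum_{j\le k}\lambda_j|\beta_j|^2-4\eta\Lambda_k.
\]
Now use~\eqref{eq:tail} and $\eta\Lambda_k\le\sum_j\ell_j\lambda_j(H)$.
\end{proof}

\subsection{Completing the proofs}

Set $C=10C_0$. By~\eqref{eq:decomp},
\begin{equation}\label{eq:one}
\GW_2^2(G^{(c)},H)-\GW_2^2(G,H)=2\bigl[I(G,H)-I(G^{(c)},H)\bigr]-\delta(G).
\end{equation}
Theorem~\ref{thm:single} follows from this identity, from~\eqref{eq:mono}, and from Lemma~\ref{lem:losses}. Similarly,
\begin{equation}\label{eq:two}
\Err(G_1,G_2)=2\bigl[I(G_1,G_2)-I(G_1^{(c)},G_2^{(c)})\bigr]-\delta(G_1)-\delta(G_2).
\end{equation}
The bracket is nonnegative by~\eqref{eq:mono}, which gives the lower bound of Theorem~\ref{thm:pair}. Coarsening one graph at a time, we see that the bracket is at most
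\[
5C_0\bigl[\Gamma_{n_1}(G_1,G_2)+\Gamma_{n_2}(G_2,G_1^{(c)})\bigr].
\]
By~\eqref{eq:mono}, $\Gamma_{n_2}(G_2,G_1^{(c)})\le\Gamma_{n_2}(G_2,G_1)$. This gives the upper bound. \qed

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

A \emph{fractional cluster} is a nonnegative vector $\nu$ indexed by the nodes. Its mass is $\|\nu\|_1$, its center is $\bar\zeta_\nu=\sum_i\nu(i)\zeta(i)/\|\nu\|_1$, and its Jensen gap is
\[
J_f(\nu)=\sum_i\nu(i)f(\zeta(i))-\|\nu\|_1f(\bar\zeta_\nu),\qquad J_f(0)=0.
\]
The main step covers most of the mass when the features are bounded. We state it now and prove it in Appendix~\ref{app:technical}.

\begin{lemma}\label{lem:round}
Let $\mu$ be a positive probability vector on a finite set and let $a_1,\dots,a_k\ge\eta>0$. Suppose that $\sum_j\zeta_j(i)^2/a_j^2\le k$ for all $i$. Then there are at most $1025\,k\,22^k\prod_j(a_j/\eta)^{1/2}$ fractional clusters $\nu_s$, and vectors $b(i)\in\R^k$, such that
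\begin{enumerate}
\item[(a)] $\sum_s\nu_s\le\mu$ and $\sum_s\|\nu_s\|_1\ge31/32$;
\item[(b)] $\sum_i\mu_ib(i)b(i)^\top\preceq(4\pi\eta)^2I_k$;
\item[(c)] $\sum_sJ_f(\nu_s)\le\sum_i\mu_i\ip{\nabla f(\zeta(i))}{b(i)}$ for all $f\in\mathcal F_k$.
\end{enumerate}
\end{lemma}

\subsection{Covering all the mass}\label{app:iterate}

For $\R^k$-valued functions on the nodes, we use the norm $\|b\|_*=\max_{|v|=1}(\E\ip vb^2)^{1/2}$. Put
\[
\eta_0=\frac{\eta}{152},\qquad
V=\prod_j\Bigl(\frac{a_j}{\eta_0}\Bigr)^{1/2},\qquad
r=\max_j\Bigl(\frac{a_j}{\eta_0}\Bigr)^{1/2},\qquad
t_*=\bigl\lceil\log_2(\sqrt k\,r^2)\bigr\rceil.
\]
Let $R=(k^{-1}\sum_j\zeta_j^2/a_j^2)^{1/2}$, so that $\E R^4\le1$.

We define remainders $0\le m^t\le m$ with $\|m^t\|_1\le16^{-t}$, starting from $m^0=m$. For $0\le t<t_*$, let $\mu^t$ be the restriction of $m^t$ to $\{R\le3\cdot2^t\}$. If $\mu^t=0$, this round creates no cluster. Otherwise apply Lemma~\ref{lem:round} to $\mu^t/\|\mu^t\|_1$ on its support, with $\eta_t=3^{t+1}\eta_0$ in place of $\eta$ and $\max\{3\cdot2^ta_j,\eta_t\}$ in place of $a_j$. Multiply the resulting clusters by $\|\mu^t\|_1$, and subtract them from $m^t$ to get $m^{t+1}$. By Markov's inequality and (a),
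\[
\|m^{t+1}\|_1\le16^{-t}/81+16^{-t}/32\le16^{-t-1}.
\]
Let $b^t(i)$ be the vector given by the lemma times $\mu^t_i/m_i$, and zero off the support of $\mu^t$. By (c), the gaps of this round sum to at most $\E\ip{\nabla f(\zeta)}{b^t}$. Since $\mu^t_i/m_i\le1$, (b) gives
\[
\|b^t\|_*\le\|\mu^t\|_1^{1/2}\,4\pi\eta_t\le12\pi(3/4)^t\eta_0.
\]

The last remainder $\nu=m^{t_*}$, if nonzero, forms one more cluster. By convexity, $J_f(\nu)\le\E\ip{\nabla f(\zeta)}{b^{t_*}}$ with $b^{t_*}(i)=(\nu(i)/m_i)(\zeta(i)-\bar\zeta_\nu)$. By the Cauchy--Schwarz inequality,
\[
\|b^{t_*}\|_*^2\le\sum_i\nu(i)|\zeta(i)|^2\le kr^4\eta_0^2\sum_i\nu(i)R(i)^2\le kr^4\eta_0^2\,4^{-t_*}\le\eta_0^2.
\]

Altogether we have nonzero clusters $\nu_1,\dots,\nu_L$ summing to $m$, and a function $b=\sum_tb^t$, such that
\begin{equation}\label{eq:soft}
\sum_sJ_f(\nu_s)\le\E\ip{\nabla f(\zeta)}b\quad\text{for all }f\in\mathcal F_k,
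\qquad\|b\|_*\le(48\pi+1)\eta_0\le\eta.
\end{equation}
To count the clusters, note that $t_*\le k+2r\le3kr$. Treating the largest $a_j$ separately,
\[
\sum_{t<t_*}\prod_j\max\Bigl\{1,\Bigl(\frac23\Bigr)^t\frac{a_j}{\eta_0}\Bigr\}^{1/2}
\le\frac Vr\sum_{t<t_*}\bigl(1+(2/3)^{t/2}r\bigr)\le\frac Vr(3kr+6r)\le9kV.
\]
Hence $L\le1+9225\,k^222^kV\le10^4k^222^kV$.

\subsection{Rounding to a partition}

Consider all nonnegative arrays $(\nu'_s(i))$ with $\sum_s\nu'_s=m$ in which each $\nu'_s$ has the same mass and center as $\nu_s$. They form a nonempty polytope defined by $N+(k+1)L$ linear equations. All its points have the same total gap, namely $\E f(\zeta)-\sum_s\|\nu_s\|_1f(\bar\zeta_{\nu_s})$.

A vertex has at most $N+(k+1)L$ positive entries, and each node accounts for at least one. So at most $(k+1)L$ nodes belong to more than one cluster. Make each such node a part by itself, and group the other nodes by their unique cluster.

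This operation splits each $\nu_s'$ into at most one group and some point masses. Jensen's inequality therefore gives $\sum_s\|\nu_s\|_1f(\bar\zeta_{\nu_s})\le\E f(\zeta^{(c)})$, and~\eqref{eq:soft} implies~\eqref{eq:convex}. The number of parts is at most
\[
(k+2)L\le3\cdot10^4k^322^kV\le10^{6k}V\le\prod_j(C_0a_j/\eta)^{1/2}.
\]
This proves Theorem~\ref{thm:convex}, given Lemma~\ref{lem:round}. \qed

\subsection{Proof of the technical results}\label{app:technical}

We need a bound on the sum of the maximal likelihoods in an exponential family. For $r_1,\dots,r_k\ge1$, write $\mathcal B=\prod_j[-r_j,r_j]$ and $|y|_r=(\sum_jy_j^2/r_j^2)^{1/2}$.

\begin{lemma}\label{lem:count}
Let $y(i)\in\R^k$ be finitely many points with $|y(i)|_r\le2\sqrt k$, and let $\alpha_i\in\R$. Let $q_z$ be the probability vector with $q_z(i)\propto\exp(\alpha_i+\ip{y(i)}z)$. Then
\[
\sum_i\max_{z\in\mathcal B}q_z(i)\le22^k\prod_jr_j.
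\]
\end{lemma}

\begin{proof}
Let $z(i)\in\mathcal B$ maximize $q_z(i)$. Group the indices by the half-open unit lattice cube containing $y(i)+z(i)$. For $i$ and $l$ in the same group,
\[
\ln\frac{q_{z(i)}(i)}{q_{z(l)}(i)}+\ln\frac{q_{z(l)}(l)}{q_{z(i)}(l)}
=\ip{y(i)-y(l)}{z(i)-z(l)}\le\tfrac14|y(i)+z(i)-y(l)-z(l)|^2\le\frac k4.
\]
Both logarithms are nonnegative, so $q_{z(i)}(i)\le e^{k/4}q_{z(l)}(i)$. Fixing $l$ and summing over $i$ shows that each group contributes at most $e^{k/4}$.

We have $|y(i)+z(i)|_r\le3\sqrt k$, so the occupied cubes lie in the ellipsoid $\{|y|_r\le4\sqrt k\}$. The Euclidean unit ball has volume at most $(2\pi e/k)^{k/2}$. Hence there are at most $(4\sqrt{2\pi e})^k\prod_jr_j$ groups. Finally, $4e^{1/4}\sqrt{2\pi e}<22$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $r_j=(a_j/\eta)^{1/2}$ and $x_j(i)=\zeta_j(i)/(\eta r_j)$, so that $|x(i)|_r\le\sqrt k$. Let $Z$ have the density
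\[
\rho(z)=\prod_jr_j^{-1}\cos^2\bigl(\pi z_j/(2r_j)\bigr),\qquad z\in\mathcal B.
\]
In this proof, $\E$ refers to $Z$ and its independent copies.

\emph{Step 1: a continuum of clusters.} Consider the convex function
\[
\Phi(\alpha)=\E\ln\sum_i\exp(\alpha_i+\ip{x(i)}Z)-\sum_i\mu_i\alpha_i.
\]
It is unchanged when a constant is added to all $\alpha_i$. With $A=\max_{i,\,z\in\mathcal B}|\ip{x(i)}z|$, it satisfies $\Phi(\alpha)\ge(\min_i\mu_i)(\max_i\alpha_i-\min_i\alpha_i)-A$. So it has a minimizer $\alpha$. Let $p_z$ be the probability vector with $p_z(i)\propto\exp(\alpha_i+\ip{x(i)}z)$. The condition $\nabla\Phi(\alpha)=0$ says that $\E p_Z=\mu$. Put
\[
w_{il}=\E[p_Z(i)p_Z(l)].
\]
This matrix is symmetric, its entries are positive, and its row sums are $\mu_i$.

\emph{Step 2: cancellation.} We have $\nabla_zp_z(i)=p_z(i)\sum_lp_z(l)(x(i)-x(l))$. Since $\rho$ vanishes on the boundary of $\mathcal B$, integration by parts gives
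\[
\sum_lw_{il}(\zeta(i)-\zeta(l))=\E[p_Z(i)\,\xi],
\qquad\text{where }\xi_j=-\eta r_j\,\partial_j\ln\rho(Z)=\pi\eta\tan\frac{\pi Z_j}{2r_j}.
\]
The coordinates of $\xi$ are independent and centered, and each has variance $\pi^2\eta^2$. Define $b(i)=4\E[p_Z(i)\xi]/\mu_i$. For a unit vector $v$, the Cauchy--Schwarz inequality gives
\[
\sum_i\mu_i\ip v{b(i)}^2\le16\sum_i\E\bigl[p_Z(i)\ip v\xi^2\bigr]=16\pi^2\eta^2,
\]
which is (b).

For $f\in\mathcal F_k$, let $h_l$ be the tangent affine function of $f$ at $\zeta(l)$, and let $D_{il}=f(\zeta(i))-h_l(\zeta(i))\ge0$. By the symmetry of $w$,
\begin{equation}\label{eq:bregman}
4\sum_{i,l}w_{il}D_{il}=4\sum_{i,l}w_{il}\ip{\nabla f(\zeta(l))}{\zeta(l)-\zeta(i)}=\sum_l\mu_l\ip{\nabla f(\zeta(l))}{b(l)}.
\end{equation}

\emph{Step 3: sampling.} Let $\bar w_{il}=\max_{z\in\mathcal B}p_z(i)p_z(l)$ and $M=22^k\prod_jr_j$. Lemma~\ref{lem:count}, applied to the pairs $(i,l)$ with the points $x(i)+x(l)$, gives $\sum_{i,l}\bar w_{il}\le M$.

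Take $L=\lceil1024kM\rceil\le1025kM$ independent copies $Z_s$ of $Z$. Write $p_s=p_{Z_s}$ and $\hat w_{il}=L^{-1}\sum_sp_s(i)p_s(l)$. Then $\E\hat w_{il}=w_{il}$ and $\Var\hat w_{il}\le w_{il}\bar w_{il}/L$. Call a pair $(i,l)$ \emph{bad} if $\hat w_{il}>2w_{il}$, and \emph{good} otherwise. A bad pair has $\hat w_{il}\le2(\hat w_{il}-w_{il})^2/w_{il}$. Therefore
\begin{equation}\label{eq:sample}
\E\sum_{(i,l)\text{ bad}}\hat w_{il}\le\frac{2M}L,
\qquad
\E\sum_{i,l}|\hat w_{il}-w_{il}|\le\sum_{i,l}\sqrt{\frac{w_{il}\bar w_{il}}L}\le\sqrt{\frac ML}.
\end{equation}

Define
\[
A_s=\Bigl\{i:\ \sum_{l:\,(i,l)\text{ bad}}p_s(l)\le\frac1{2(k+2)}\Bigr\},
\qquad\tilde\nu_s=L^{-1}p_s\mathbf 1_{A_s}.
\]
At each node $i$ with $\sum_s\tilde\nu_s(i)>\mu_i$, scale these entries down so that their sum is $\mu_i$. Call the result $\nu_s$. Then $\nu_s\le\tilde\nu_s$ and $\sum_s\nu_s\le\mu$. The uncovered mass is
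\begin{align*}
\sum_i\Bigl(\mu_i-\sum_s\tilde\nu_s(i)\Bigr)_+
&\le\sum_i\Bigl(\mu_i-\sum_l\hat w_{il}\Bigr)_++\frac1L\sum_s\sum_{i\notin A_s}p_s(i)\\
&\le\frac12\sum_{i,l}|\hat w_{il}-w_{il}|+2(k+2)\sum_{(i,l)\text{ bad}}\hat w_{il}.
\end{align*}
By~\eqref{eq:sample}, the last line has expectation at most $1/64+12/1024<1/32$. Fix a sample for which it is at most $1/32$. This gives (a), and the choice does not depend on $f$.

\emph{Step 4: good pairs control the gap.} Fix $f\in\mathcal F_k$ and an index $s$ with $A_s\ne\emptyset$. For $i\in A_s$, let $\mathcal K_i$ be the set of affine functions $\sum_l\gamma_lh_l$, where $\gamma$ ranges over the probability vectors with $\gamma\le2p_s$ and with $\gamma_l=0$ whenever $(i,l)$ is bad. These are convex sets in a space of dimension $k+1$.

Given at most $k+2$ nodes of $A_s$, the indices $l$ that form a good pair with each of them have $p_s$-mass at least $1/2$. Conditioning $p_s$ on these indices gives a vector $\gamma$ that is admissible for all the given nodes. By Helly's theorem, some affine function $h$ lies in every $\mathcal K_i$. Thus
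\[
f(\zeta(i))-h(\zeta(i))\le2\sum_{l:\,(i,l)\text{ good}}p_s(l)D_{il}\qquad\text{for all }i\in A_s.
\]
As an average of tangents, $h$ satisfies $h\le f$, so $J_f(\nu_s)\le\sum_i\nu_s(i)[f(\zeta(i))-h(\zeta(i))]$. Summing over $s$ and using $\nu_s\le\tilde\nu_s$, we get
\[
\sum_sJ_f(\nu_s)\le2\sum_{(i,l)\text{ good}}\hat w_{il}D_{il}\le4\sum_{i,l}w_{il}D_{il}.
\]
Together with~\eqref{eq:bregman}, this proves (c).
\end{proof}

\section{Proof of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $\theta=\theta_n$, and let $k$ be the number of eigenvalues larger than $\theta$. Since $n\ge2$, we have $k\ge1$. By the definition of $\theta_n$,
\begin{equation}\label{eq:water}
\sum_{j\le k}\ln(\lambda_j/\theta)=\max_{1\le q\le d}\sum_{j\le q}\ln(\lambda_j/\theta)=2\ln n.
\end{equation}

\emph{The graphs.} Let $g_1,\dots,g_d$ be independent standard Gaussians. Divide $\R$ into finitely many intervals of positive length, and let $\tilde g_j$ be the conditional mean of $g_j$ given its interval. Choose the intervals so that $c=\E\tilde g_j^2\le1$ satisfies $c\ge\sqrt3/2$ and $(c^{-1}-1)\tau\le\theta/2$.

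The nodes are the products of $d$ intervals, with their Gaussian masses. The functions $u_j=\tilde g_j/\sqrt c$ are orthonormal and satisfy $\E u_j^4\le3/c^2\le4$. On these nodes, let $G$ have the feature map $(\sqrt{\lambda_j}\,u_j)_{j\le d}$ and let $H$ have the feature map $(\sqrt{t/k}\,u_j)_{j\le k}$. Minkowski's inequality gives the stated bounds on $\kappa$ and $\sigma$.

\emph{The retained trace.} Fix a partition of $G$ into at most $n$ parts, and let $Q$ be the part containing $(g_1,\dots,g_d)$. Put $e_j=\E\Var(g_j\mid Q)\in(0,1]$. Writing $\mathsf I$ for mutual information, independence and the maximum entropy property of the Gaussian give
\[
\ln n\ge\mathsf I(g_1,\dots,g_d;Q)\ge\sum_j\mathsf I(g_j;Q)\ge-\frac12\sum_j\ln e_j.
\]
On $(0,1]$, the function $s\mapsto\lambda(1-s)+\theta\ln s$ has maximum $0$ if $\lambda\le\theta$, and $\lambda-\theta-\theta\ln(\lambda/\theta)$ otherwise. With~\eqref{eq:water}, this yields
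\[
\sum_j\lambda_j(1-e_j)\le\sum_j\bigl[\lambda_j(1-e_j)+\theta\ln e_j\bigr]+2\theta\ln n\le\sum_{j\le k}(\lambda_j-\theta).
\]
Since $u_j^{(c)}=\E[g_j\mid Q]/\sqrt c$,
\[
\tau(G^{(c)})=c^{-1}\sum_j\lambda_j(1-e_j)\le\sum_{j\le k}(\lambda_j-\theta)+\frac\theta2\le\sum_{j\le k}\lambda_j-\frac{k\theta}2.
\]

\emph{The distances.} The identity coupling gives $I(G,H)\ge(t/k)\sum_{j\le k}\lambda_j$. Under any coupling, Bessel's inequality for the orthonormal functions $u_1,\dots,u_k$ on $H$ gives $I(G^{(c)},H)\le(t/k)\tau(G^{(c)})$. Therefore
\[
2\bigl[I(G,H)-I(G^{(c)},H)\bigr]\ge t\theta.
\]
By~\eqref{eq:one}, the left side is the difference between the changes for $F=H$ and $F=O$. This proves (a). By~\eqref{eq:two} and~\eqref{eq:mono},
\[
\Err(G,H)-\Err(G,O)-\Err(H,O)=2\bigl[I(G,H)-I(G^{(c)},H^{(c)})\bigr]\ge t\theta,
\]
which proves (b). \qed

\subsection{Proof of Corollary~\ref{cor:rank}}

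The upper bound is Theorem~\ref{thm:pair} with $\varepsilon_n\le\omega_{n,d}$ and $\tau\le1$. For the lower bound, let $k$ attain the maximum defining $\omega_{n,d}$. Apply Theorem~\ref{thm:lower}(b) with $k$ eigenvalues equal to $1/(2k)$ and with $t=1/2$. Then $\theta_n=\omega_{n,d}/2$, and all three graphs have $\sigma\le1$. \qed

\subsection{Proof of Proposition~\ref{prop:kmeans}}

Let $h=n^{-3/2}/2\le1/8$. The graph $G$ has $n+1$ nodes with scalar features $x$. Two nodes, at $1-h$ and $1+h$, have mass $1/4$ each. The others, at $2+i/n$ for $1\le i<n$, have mass $1/(2(n-1))$ each.

A partition into $n$ parts merges one pair $i,l$, and
\[
\Delta=\E(x-x^{(c)})^2=\frac{m_im_l}{m_i+m_l}(x(i)-x(l))^2.
\]
For the nodes at $1\pm h$, this equals $h^2/2=1/(8n^3)$. For any other pair, it is at least $1/(4(n-1)n^2)$. So the minimizer merges the nodes at $1\pm h$.

Let $H$ have the features $0$ and $1$, with masses $1/4$ and $3/4$. All features are nonnegative, so an optimal coupling matches the feature $1$ with the top three quarters of the mass. Thus $I(G^{(c)},H)=A^2$ and $I(G,H)=(A+h/4)^2$ for a number $A\ge5/4$. Also $\delta(G)=\tau^2-(\tau-h^2/2)^2\le\tau h^2\le6h^2$. By~\eqref{eq:one}, the change is at least $5h/4-6h^2\ge h/2=\sqrt{\Delta/2}$. \qed

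\section{Time Complexity of the Construction}\label{app:time}

We count real arithmetic, elementary functions, and uniform random numbers at unit cost, and we take the eigendecomposition of $U$ as given. Each coordinate of $Z$ can be drawn by rejection sampling. We may assume that $n<N$. Then $k$, the radii $r_j$, the number of rounds, and the number of clusters are all polynomial in $N$. The vertex used for rounding is found from a feasible point by repeated Gaussian elimination.

It remains to replace the two exact integrations in Lemma~\ref{lem:round}. Both integrands are bounded. By Hoeffding's inequality, polynomially many samples estimate them to any inverse-polynomial accuracy, with exponentially small probability of failure.

\emph{The marginal.} Let $c=1/200$. Discard the nodes with $\mu_i<c/N$ and renormalize to get $\mu'\le\mu/(1-c)$. The function $\Phi$ for $\mu'$ has Hessian between $0$ and the identity, and $\Phi(0)-\min\Phi\le\ln N+2A$ is polynomial in $N$.

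Put $\epsilon=c^2/N$, and run gradient descent with unit steps and gradient errors of norm at most $\epsilon/4$. While the estimated gradient has norm above $3\epsilon/4$, each step lowers $\Phi$ by at least $3\epsilon^2/32$. So after polynomially many steps we stop with $|\nabla\Phi|\le\epsilon$, and then $\tilde\mu:=\E p_Z\le(1+c)\mu'$.

The rest of the proof of Lemma~\ref{lem:round} applies exactly to $\tilde\mu$. Multiply its clusters $\tilde\nu_s$ by $c'=(1-c)/(1+c)$, and scale them down wherever their sum exceeds $\mu$. Since $c'\tilde\mu\le\mu$, this loses at most $1/100$ of additional mass. Multiplying $b(i)$ by $c'\tilde\mu_i/\mu_i$ preserves (b) and (c).

\emph{The bad pairs.} Compute numbers $w^-_{il}\in[w_{il}-\epsilon',w_{il}]$, and call a pair bad if $\hat w_{il}>3w^-_{il}$. Good pairs now have $\hat w_{il}\le3w_{il}$, which changes $4\pi$ to $6\pi$ in (b). A pair that is bad only in the new sense has $\hat w_{il}\le2w_{il}<6\epsilon'$. Such pairs add at most $12(k+2)N^2\epsilon'$ to the uncovered mass, and we choose $\epsilon'$ to make this $1/100$.

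Finally, multiply $L$ by $100$. The original bound on the uncovered mass then has expectation below $1/320$, so it is at most $1/100$ with probability at least $2/3$. In that event the total uncovered mass is at most $3/100<1/32$. This mass can be computed, so we resample until (a) holds. These changes affect only the absolute constants.

\end{document}
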